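# Log log(λ′) Bounds for the Automatic Parallelization of Large-Population CMA-ES and EMNA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well parallelized evolution strategy is expected to have a speed-up logarithmic in the number of processors. We study what can be guaranteed on all fitness functions for CMA-ES with nonnegative weights and for EMNA. Let $N$ be the dimension, $\lambda\ge N^{K_0}$ the population size, and $\lambda'\in[\lambda^2,\lambda^{N/K_0}]$ the number of processors, where $K_0$ is a large constant. Put
$$D_*=\log\log\lambda'+\frac{\log\lambda'}{N}.$$
We simulate these algorithms exactly in law, on every Borel fitness function, with a speed-up of order $D_*$. When cumulative step-size adaptation is used, this also requires $\lambda'\ge N^{\log N}$. Conversely, for runs of up to $ND_*$ generations, no parallel algorithm that does as well as the original on every smooth function has a speed-up of larger order, even if it sees derivatives. The hard functions are not convex. In particular, when $\lambda'\le e^N$, the speed-up that can be guaranteed is at most doubly logarithmic.

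## 1 Introduction

Population-based optimizers are a natural choice when many processors are available, but it is less clear how much time the processors save. Teytaud and Teytaud [1] showed that an evolutionary algorithm with a finite branching factor can be parallelized automatically, that is, without changing its behavior on any fitness function. The speed-up is logarithmic in the number of processors.

They also noted that this construction is out of reach for CMA-ES, whose branching factor is too large. They proposed instead to divide the step-size by a multiple of $\lambda^{1/N}$. This helps in experiments, at the risk of premature convergence, and they expected better modifications of CMA-ES to exist.

We ask how much can be gained by *any* method that is never worse than the original algorithm. Our setting is a population $\lambda\ge N^{K_0}$, a number of processors $\lambda'\in[\lambda^2,\lambda^{N/K_0}]$, and runs of $D_*$ to $ND_*$ generations. The answer is a factor $\Theta(D_*)$. In one case, cumulative step-size adaptation with $\lambda'<N^{\log N}$, we prove only $O(D_*)$.

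The double logarithm has a simple origin. Covariance adaptation stretches the search distribution by a factor $R$ in $O(\log R)$ generations. In high dimension, $\lambda'$ blind guesses reach only about $\sqrt{\log\lambda'}$ standard deviations along an unknown direction.

Section 2 presents the model and the known bounds. Section 3 gives an automatic parallelization whose cost does not depend on the branching factor. Section 4 shows that no parallel algorithm does better. Section 5 concludes. The main proofs are in the appendices.

## 2 Complexity bounds for parallel evolution strategies

We minimize a Borel function $f:\mathbb R^N\to\mathbb R$, with $N\ge2$. A *$\lambda'$-parallel algorithm* works in rounds. In each round it chooses at most $\lambda'$ points, as a measurable function of its random seed and of earlier answers, and receives their fitness values. As in [1], only rounds of evaluations are counted.

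Fix an evolution strategy (ES) with population size $\lambda$, and a number $T$ of generations. We distinguish two requirements.

- A parallel algorithm *simulates* the ES if, for every $f$, it produces and evaluates $T$ generations having exactly the law of those of the ES.
- It *keeps up* with the ES if, for every $f$ and every real $t$, it evaluates a point with $f\le t$ with at least the probability that the ES does so in $T$ generations.

The first requirement implies the second. Let $\mathrm{Rounds}(T)$ be the infimum, over algorithms that keep up, of the worst-case expected number of rounds. The optimal speed-up is $T/\mathrm{Rounds}(T)$.

The construction of [1] evaluates the tree of all possible futures. With branching factor $\mathcal B$, it needs $\lambda(\mathcal B^D-1)/(\mathcal B-1)$ processors for a speed-up $D$. For the algorithms studied here $\mathcal B\ge2^{\Omega(\lambda)}$, so it gives nothing in our range. In the other direction, counting arguments [2,3] bound the convergence ratio of comparison-based algorithms on the sphere by $O(\log\lambda')$. Table 1 compares these results with ours.

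| Result | Fitness | Processors | Statement |
|---|---|---|---|
| Tree of futures [1] | all | $\lambda'\ge2^{\Omega(\lambda)}$ | speed-up about $\log(\lambda'/\lambda)/\log\mathcal B$ |
| Counting [3] | sphere | any | convergence ratio $O(\log\lambda')$ |
| Theorem 1 | all | $\lambda^2\le\lambda'\le\lambda^N$ | speed-up $\Omega(D_*)$ |
| Theorem 2 | worst case, smooth | $\lambda^2\le\lambda'\le\lambda^{N/K_0}$ | speed-up $O(D_*)$ |

**Table 1.** The last two rows assume $\lambda\ge N^{K_0}$. With step-size adaptation, the third also assumes $\lambda'\ge N^{\log N}$.

Several of our tools come from earlier work. Recycling evaluated points by rejection sampling is the importance mixing of [4,5], and reweighted Gaussian samples were used for parallel convex optimization in [6]. Correcting an approximate draft into an exact sample is the principle of speculative sampling [7,8]. For Metropolis chains, the tree of futures is known as prefetching [9], and larger speed-ups are possible under smoothness assumptions [10].

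Chains of hidden directions are the standard source of parallel lower bounds [11,12,13], and LeadingOnes plays a similar role on bitstrings [14]. Those bounds do not compare a parallel algorithm with CMA-ES. Our task is to build a chain that covariance adaptation provably follows quickly. We use the infinite-population weights of [15] in that analysis.

## 3 Automatic parallelization without branching

### 3.1 The algorithms

The state is $(m_n,\sigma_n,C_n,p_n,q_n)$, initially $(0,1,I,0,0)$. Let $A_n=C_n^{1/2}$ be the symmetric square root. In each generation, $z_1,\dots,z_\lambda$ are independent standard Gaussian vectors. The rank $r_i$ of $x_i$ is determined by $f$, with ties broken at random.

$$x_i=m_n+\sigma_nA_nz_i\qquad\text{(generation)}\tag{1}$$
$$b=\sum_i w_{r_i}z_i,\qquad S=\sum_iw_{r_i}z_iz_i^\top\qquad\text{(selection)}\tag{2}$$
$$m_{n+1}=m_n+\sigma_nA_nb\qquad\text{(mean)}\tag{3}$$
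$$p_{n+1}=(1-c_\sigma)p_n+c_\sigma b,\qquad\sigma_{n+1}=\sigma_ne^{\alpha\|p_{n+1}\|-\beta}\qquad\text{(step-size)}\tag{4}$$
$$q_{n+1}=(1-c_c)q_n+\gamma A_nb\qquad\text{(path)}\tag{5}$$
$$C_{n+1}=(1-c_1-c_\mu)C_n+q_{n+1}q_{n+1}^\top+c_\mu A_n(S-\iota bb^\top)A_n\qquad\text{(covariance)}\tag{6}$$

We fix a constant $\kappa\ge2$ and assume the following.

- The weights are nonnegative, nonincreasing and sum to $1$. They satisfy $w_i=0$ for $i>\lambda/2$, $\sum w_i^2\le\kappa/\lambda$ and $w_1\le\kappa\log(\lambda)/\lambda$.
- $c_\sigma,c_c\in[0,1]$, $\iota\in\{0,1\}$ and $\alpha,\gamma\in[0,\kappa]$.
- $0\le\beta\le\kappa\sqrt{N/\lambda}$, $0\le c_1\le\kappa/\lambda$ and $1/\kappa\le c_\mu\le1-c_1$.

Full-covariance EMNA [16], also called the Gaussian cross-entropy method, is the case $\alpha=\beta=\gamma=c_1=0$ and $\iota=c_\mu=1$. The weights are equal on, for example, the best quarter of the population.

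CMA-ES [17], without negative weights and without the stall indicator $h_\sigma$, is the case $\iota=0$. Here $p$ and $q$ are the two evolution paths, rescaled. With $\mu_{\rm eff}=1/\sum w_i^2$ and $\chi_N=\mathbb E\|z\|$,
$$\alpha=\frac{\sqrt{c_\sigma(2-c_\sigma)\mu_{\rm eff}}}{d_\sigma\chi_N},\qquad\beta=\frac{c_\sigma}{d_\sigma},\qquad\gamma=\sqrt{c_1c_c(2-c_c)\mu_{\rm eff}}.$$
For $\lambda\gg N^2$, the default values give $\mu_{\rm eff}\sim\lambda/4$, $d_\sigma\ge\frac12\sqrt{\mu_{\rm eff}/N}$, $c_1\le2/\mu_{\rm eff}$ and $c_\mu=1-c_1$. The assumptions therefore hold with $\kappa=10$.

**Conventions.** Implied constants, and the generic constant $K$, depend only on $\kappa$. We assume $\lambda\ge N^{K_0}$ with $K_0=K_0(\kappa)$ sufficiently large, which also makes $\lambda$ large. More than $N+1$ weights are then positive, so $C_n$ is almost surely invertible. We write
$$h=\log\lambda,\qquad L=\log\lambda',\qquad\eta=\lambda^{-1/20}.$$

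### 3.2 Drawing the offspring from a pool

A *pool* is a sequence of independent points with density $\nu$. Put $M=\lambda'^{1/4}$. To draw a point from a density $\pi$, let $\delta=\int(\pi-M\nu)_+$ and proceed as follows.

- With probability $\delta$, draw a fresh point with density $(\pi-M\nu)_+/\delta$. We call this a *miss*.
- Otherwise, read the unread pool points in order, accepting $x$ with probability $\min(1,\pi(x)/(M\nu(x)))$, until one is accepted.

An accepted point has density $\min(\pi,M\nu)/(1-\delta)$, so the output has density $\pi$. At most $M$ points are read on average. Unread points are independent of the past, so an ES fed in this way has exactly its usual law.

One round evaluates the first $\lambda'$ points of a pool. The ES then advances without further rounds for as long as its offspring lie among these points. When misses are too frequent, we first ignore them, which gives a forecast of the trajectory. A second round then places new pools along the forecast.

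**Theorem 1 (automatic parallelization).** *Consider an ES as in Section 3.1, with $\lambda\ge N^{K_0}$ and $\lambda^2\le\lambda'\le\lambda^N$. Assume that $\alpha=0$ or $\lambda'\ge N^{\log N}$. For every $T$, some $\lambda'$-parallel algorithm simulates $T$ generations in $O(1+T/D_*)$ expected rounds, on every Borel fitness function.*

## 4 No parallel algorithm has a better speed-up

**Theorem 2 (limit on the speed-up).** *Consider an ES as in Section 3.1, with $\lambda\ge N^{K_0}$ and $\lambda^2\le\lambda'\le\lambda^{N/K_0}$. Let $1\le k\le N/5$ be an integer. For every $\lambda'$-parallel algorithm there is a bounded $C^\infty$ function $f$ such that:*

1. *the ES evaluates a point with $f\le-2k$ within $O(kD_*)$ generations, with probability at least $0.9$;*
2. *the parallel algorithm evaluates such a point within $k$ rounds with probability at most $0.1$, even if each answer includes all derivatives of $f$.*

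The hypotheses force $N\ge2K_0$, so $N$ is large.

### 4.1 The hard functions

Let $u_1,\dots,u_N$ be an orthonormal basis, and put $y_j=\langle u_j,x\rangle$. Let
$$R=L^{K_1}e^{12L/N},$$
where $K_1\ge2$ is a constant fixed in Appendix C, before $K_0$. Thus $\log R=O(D_*)$.

A level $j$, with $1\le j\le N/2$, is *valid* at $x$ if
$$|y_j|\ge R\qquad\text{and}\qquad\sum_{i>j+2}y_i^2\le Nh^2.\tag{7}$$
Let $\ell=\ell(x)$ be the largest valid level, or $0$ if there is none. Define
$$f_0(x)=-\ell-\tfrac12\min\bigl(1,|y_{\ell+1}|/R\bigr).\tag{8}$$
Finally, $f$ is the convolution of $f_0$ with a smooth radial probability density supported in a ball of radius $\varrho\le1/2$.

Each level indicates the next direction. The second condition in (7) prevents an algorithm from reaching high levels by taking large random steps.

### 4.2 The two sides of the bound

**Proposition 1.** *Under the hypotheses of Theorem 2, let the basis be uniformly random. With probability at least $0.9$, all points evaluated in the first $k$ rounds of a $\lambda'$-parallel algorithm satisfy $f>-2k$. This holds even with access to derivatives.*

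**Proposition 2.** *Under the hypotheses of Theorem 2, there is $\varrho\in(0,1/2]$ such that, for every basis, the ES evaluates a point with $f\le-2k$ within $O(k\log R)$ generations, with probability at least $0.9$.*

Theorem 2 follows by fixing a basis for which the bound of Proposition 1 holds.

**Corollary (optimal speed-up).** *Let $\lambda\ge N^{K_0}$, $\lambda^2\le\lambda'\le\lambda^{N/K_0}$ and $1\le T\le ND_*$. Then $\mathrm{Rounds}(T)=\Omega(1+T/D_*)$. If $\alpha=0$ or $\lambda'\ge N^{\log N}$, then*
$$\mathrm{Rounds}(T)=\Theta\left(1+\frac{T}{\log\log\lambda'+(\log\lambda')/N}\right).$$

*Proof.* Take $k=\lfloor T/(KD_*)\rfloor$, where $K\ge5$ exceeds the constant in Theorem 2. If $k\ge1$, an algorithm that keeps up must use more than $k$ rounds on the hard function with probability at least $0.8$. If $k=0$, it still needs one round. The upper bound is Theorem 1. ∎

## 5 Conclusion

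We have obtained two results for CMA-ES and EMNA with a polynomially large population. First, an exponential branching factor is no obstacle to exact automatic parallelization. Second, in the range of the corollary, the speed-up obtained is optimal among all parallel algorithms that keep up with the original.

This limits every modification, including the $\log(\lambda)$ correction of [1]. In our range with $\lambda'\le e^N$, a method that saves more than a factor $O(\log\log\lambda')$ on all functions must fail on some smooth function where the original algorithm succeeds. Larger gains on particular functions, such as the sphere, remain possible.

The exponent $K_0$ is large, so the results do not cover the population sizes used in the experiments of [1]. Three cases remain open: convex fitness functions, the lower bound for longer runs, and the exact speed-up with step-size adaptation when $\lambda'<N^{\log N}$.

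## A Tools

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $\Phi(z)=(z,zz^\top-I)$, with the Euclidean norm on pairs. Then $(b,S-I)=\sum_iw_{r_i}\Phi(z_i)$.

### A.1 Gaussian likelihood ratios

Let $\pi=\mathcal N(\bar m,V)$, with $\|V^{\pm1}\|\le G$ and $\|\bar m\|+\|V-I\|_F\le d$. At $x=\bar m+V^{1/2}z$, the logarithm of its density ratio to $\mathcal N(0,I)$ is
$$\tfrac12\bigl(\|\bar m\|^2+\operatorname{tr}(V-I)-\log\det V\bigr)+\langle V^{1/2}\bar m,z\rangle+\tfrac12\langle V-I,zz^\top-I\rangle.$$
Since $t-1-\log t\le(t-1)^2/t$, its mean is at most $Gd^2$. Its variance is also at most $Gd^2$.

A centered Gaussian polynomial of degree two exceeds $t$ standard deviations with probability at most $Ke^{-t/K}$ [18, Theorem 6.7]. Hence
$$\mathrm{KL}\bigl(\pi\,\|\,\mathcal N(0,I)\bigr)\le Gd^2,\qquad\Pr_\pi\Bigl(\log\frac{\pi}{\mathcal N(0,I)}>Gd^2+t\sqrt G\,d\Bigr)\le Ke^{-t/K}.\tag{9}$$

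### A.2 Infinite-population weights

Let $g$ be a fitness function and $P$ a sampling law. Give each point an independent uniform tag $t\in[0,1]$, and order points lexicographically by $(g(x),t)$. Let $U_P(x,t)$ be the probability that an independent tagged point precedes $(x,t)$. Under $P$, it is uniform on $[0,1]$.

Put $\omega(u)=\lambda w_{\lceil\lambda u\rceil}$, with the conventions $w_r=w_1$ for $r\le0$ and $w_r=0$ for $r>\lambda$. Define
$$W_P(x)=\int_0^1\omega(U_P(x,t))\,dt.$$
This is a nonincreasing function of $g(x)$, which vanishes when $P(g<g(x))>1/2$. It satisfies $0\le W_P\le\kappa h$, $\mathbb E_PW_P=1$ and $\mathbb E_PW_P^2\le\kappa$. Monotonicity of $\omega$ also gives
$$\int_0^1\bigl(\omega(u-a)-\omega(u+a)\bigr)\,du\le2a\kappa h.\tag{10}$$

**Lemma 1.** *Let $\varphi$ be vector-valued, with $\mathbb E_P\|\varphi\|^2=O(N^2)$. For $\lambda$ independent points from $P$, with probability at least $1-\eta$,*
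$$\Bigl\|\sum_iw_{r_i}\varphi(x_i)-\mathbb E_P[W_P\varphi]\Bigr\|\le\eta.\tag{11}$$

*Proof.* Let $U_i$ be the value of $U_P$ at the $i$th tagged point. Given $U_i$, the variable $r_i-1$ is binomial with parameters $\lambda-1$ and $U_i$. Thus $\mathbb E(r_i/\lambda-U_i)^2\le2/\lambda$.

With $a=\lambda^{-1/3}$, the deviation exceeds $a$ with probability at most $2a$. By (10),
$$\mathbb E\bigl(\omega(r_i/\lambda)-\omega(U_i)\bigr)^2\le4a(\kappa h)^2.$$
By Cauchy–Schwarz, replacing each $w_{r_i}=\omega(r_i/\lambda)/\lambda$ by $\omega(U_i)/\lambda$ changes the sum by $O(Nh\lambda^{-1/6})$ in expected norm. The new sum is an average of independent terms with mean $\mathbb E_P[W_P\varphi]$, and its expected error is $O(Nh\lambda^{-1/2})$. Markov's inequality concludes. ∎

### A.3 Regular generations

Call a sample $z_1,\dots,z_\lambda$ *regular* if:

- **(R1)** $\|\sum_ia_i\Phi(z_i)\|\le2\sqrt\lambda\,\|a\|$ for all $a\in\mathbb R^\lambda$;
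- **(R2)** every slab $\{z:|\langle v,z\rangle-t|\le1/(8\kappa)\}$, with $\|v\|=1$, contains at most $\lambda/(4\kappa)$ sample points.

Call a state *regular* if $\|p\|\le4\sqrt\kappa$.

**Lemma 2.** *Each sample, and each state of a run, is regular with probability at least $1-\eta$. From a regular state and a regular sample, with any ranking, the next state is regular. Moreover $C_{n+1}=A_n(I+H)A_n$, and*
$$\|b\|,\quad\|S-I\|_F,\quad\|A_n^{-1}q_{n+1}\|,\quad\Bigl|\log\frac{\sigma_{n+1}}{\sigma_n}\Bigr|,\quad\|H\|_F,\quad\|(I+H)^{-1}\|\quad\text{are at most }K.\tag{12}$$

*Proof.* We have $\mathbb E\Phi\Phi^\top\preceq2I$. Let $Y$ be the Frobenius distance between this matrix and its empirical version. Then $\mathbb EY^2=O(N^4/\lambda)$, and
$$\Bigl\|\sum_ia_i\Phi(z_i)\Bigr\|\le\sqrt{(2+Y)\lambda}\,\|a\|.$$
This proves (R1) with probability at least $1-\eta/2$.

It also gives $\|b\|\le\sqrt\kappa(2+Y)$. The vector $p_n$ is a convex combination, with deterministic coefficients, of $0$ and earlier vectors $b$. Markov's inequality therefore gives the claim about states.

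The slabs have Gaussian measure at most $0.1/\kappa$ and VC-dimension $O(N)$. By the Vapnik–Chervonenkis inequality [19], (R2) fails with probability at most $\lambda^{O(N)}e^{-\lambda/K}\le\eta/2$.

Now (R1) gives $\|b\|,\|S-I\|_F\le2\sqrt\kappa$, and the claims about $p$ and $\sigma$ follow. Since $C_n\succeq q_nq_n^\top$, the vector $\tilde q=A_n^{-1}q_{n+1}$ has norm at most $1+\gamma\|b\|$. Hence
$$H=-c_1I+\tilde q\tilde q^\top+c_\mu(S-I-\iota bb^\top)$$
has bounded Frobenius norm.

By (R2) and Cauchy–Schwarz, a slab carries total weight at most $1/2$. For a unit vector $v$, this gives
$$v^\top(I+H)v\ge c_\mu\sum_iw_{r_i}\langle v,z_i-\iota b\rangle^2\ge\frac{c_\mu}{2(8\kappa)^2}.\qquad∎$$

## B Proof of Theorem 1

### B.1 One pool for several generations

**Lemma 3.** *There is $c>0$ with the following property. For a regular state and an integer $D\ge1$, one can choose $\nu$ so that every sampling law reached after fewer than $D$ regular samples, with arbitrary rankings, has miss probability*

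- *$\delta=0$, if $D\le cL/N$;*
- *$\delta\le\exp(-L^{3/4})$, if $D\le c\log L$.*

*Proof.* Number the generations from the given state, and use affine coordinates in which its sampling law is $\mathcal N(0,I)$. After $t$ generations the law is $\pi=\mathcal N(\bar m,\tau^2\Sigma_t)$, where $\tau=\sigma_t/\sigma_0$, $\Sigma_t=B_tB_t^\top$ and $B_t=A_0^{-1}A_t$.

We have $\Sigma_{t+1}=B_t(I+H)B_t^\top$. By (12), there is $G=e^{KD}$ which bounds all of
$$\tau^{\pm1},\quad\|\bar m\|,\quad\|\bar m\|/\tau,\quad\|\Sigma_t^{\pm1}\|,\quad\|\Sigma_t-I\|_F.$$

In the first case take $\nu=\mathcal N(0,2G^3I)$. Since $\|x\|^2/2\le\|x-\bar m\|^2+\|\bar m\|^2$, we have $\pi/\nu\le e(2G^6)^{N/2}$ everywhere. This is at most $M$ if $c$ is small.

In the second case let $\nu$ be the uniform mixture of the laws $\nu_j=\mathcal N(0,e^{2j/N}I)$, over integers $|j|\le N\log G+1$. There are at most $e^{L/12}$ components. Choose $j$ with $|\log\tau-j/N|\le1/N$.

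After dividing coordinates by $e^{j/N}$, (9) applies with both of its parameters $O(G)$. Take $c$ small enough that $G^3\le L^{1/5}$. The inequality $\pi>M\nu$ implies $\log(\pi/\nu_j)>L/6$. Therefore
$$\delta\le\Pr_\pi(\pi>M\nu)\le Ke^{-L^{9/10}/K}\le e^{-L^{3/4}}.\qquad∎$$

### B.2 Stability under wrong fitness values

For two states, define
$$\Delta=\|(\sigma A)^{-1}(\hat m-m)\|+\sqrt N\,|\log(\hat\sigma/\sigma)|+\|A^{-1}\hat CA^{-1}-I\|_F+\|\hat p-p\|+\|A^{-1}(\hat q-q)\|.$$

**Lemma 4.** *Let two regular states satisfy $\Delta\le d$, where $\eta\le d\le1/10$. Run one generation from each. Suppose both samples are regular and satisfy (11) for $\varphi=\Phi(z)$ and the true ranks. In the second generation, allow at most $d\lambda$ fitness values to be replaced arbitrarily. Then the new states satisfy*
$$\Delta\le\Gamma\sqrt d,\qquad\text{where }\Gamma=Kh(1+\alpha\sqrt N).$$

*Proof.* **Square roots.** Let $(a_i,e_i)$ and $(\hat a_j,\hat e_j)$ be orthonormal eigensystems of $A$ and $\hat A$, and put $t=\hat a_j/a_i$. Between these two bases, the matrices $A^{-1}\hat A-I$ and $A^{-1}\hat A-A\hat A^{-1}$ have entries $(t-1)\langle e_i,\hat e_j\rangle$ and $(t-1/t)\langle e_i,\hat e_j\rangle$.

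Since $|t-1|\le|t-1/t|$, the matrix $B_0=A^{-1}\hat A$ satisfies
$$\|B_0-I\|_F\le\|(A^{-1}\hat CA^{-1}-I)A\hat A^{-1}\|_F=O(d).$$
The two normalized coordinates of a point $x$ are thus related by $z=\bar m+B\hat z$, with $B=(\hat\sigma/\sigma)B_0$ and $\|\bar m\|+\|B-I\|_F=O(d)$.

**Infinite populations.** By (9) and Pinsker's inequality, the sampling laws $P$ and $\hat P$ are at total variation distance $O(d)$. So $|U_P-U_{\hat P}|=O(d)$ everywhere, and (10) gives $\mathbb E_P(W_P-W_{\hat P})^2=O(h^2d)$.

Take a pair $(v,Q)$ of norm one, with $Q$ symmetric. Let $\varphi$ and $\hat\varphi$ be its inner products with $\Phi(z)$ and $\Phi(\hat z)$. Then
$$\varphi-\hat\varphi=\langle v,\bar m+(B-I)\hat z\rangle+\bar m^\top Q\bar m+2\bar m^\top QB\hat z+\hat z^\top(B^\top QB-Q)\hat z.$$
The last matrix has Frobenius norm $O(d)$ and trace $\langle Q,BB^\top-I\rangle=O(d)$. Hence $\mathbb E_{\hat P}(\varphi-\hat\varphi)^2=O(d^2)$, and $\varphi$ has second moment $O(1)$ under both laws. Write
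$$\mathbb E_P[W_P\varphi]-\mathbb E_{\hat P}[W_{\hat P}\hat\varphi]=\mathbb E_P[(W_P-W_{\hat P})\varphi]+\int W_{\hat P}\,\varphi\,d(P-\hat P)+\mathbb E_{\hat P}[W_{\hat P}(\varphi-\hat\varphi)].$$
By Cauchy–Schwarz, each term is $O(h\sqrt d)$.

**Wrong values.** Replacing $j\le d\lambda$ values shifts every other rank by at most $j$. The vector of assigned weights therefore changes by at most $3jw_1$ in $\ell^1$, and by at most $w_1\sqrt{3j}$ in $\ell^2$. By (R1), this moves $(\hat b,\hat S)$ by $O(h\sqrt d)$. Together with (11), we obtain
$$\|\hat b-b\|+\|\hat S-S\|_F=O(h\sqrt d).$$

**Update.** Denote the new states by primes. By (3)–(6),
$$(\sigma A)^{-1}(\hat m'-m')=\bar m+B\hat b-b,$$
$$A^{-1}(\hat q'-q')=(1-c_c)A^{-1}(\hat q-q)+\gamma(B_0\hat b-b),$$
$$A^{-1}(\hat C'-C')A^{-1}=B_0(I+\hat H)B_0^\top-(I+H).$$
By (12) and the formula for $H$, all three have Euclidean or Frobenius norm $O(h\sqrt d)$. So does $\hat p'-p'$. The step-size term of $\Delta$ grows by at most $\alpha\sqrt N\|\hat p'-p'\|$. Finally, normalizing by $(\sigma',A')$ instead of $(\sigma,A)$ costs a constant factor, again by (12). ∎

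### B.3 The simulation

Let $D=\lfloor c\max(\log L,L/N)\rfloor$, with $c\le1/20$ as in Lemma 3. Then $D=\Theta(D_*)$ and $1\le D\le h$. Divide the run into blocks of $D$ generations.

In each block, the offspring are drawn from fresh infinite pools, parts of which are evaluated in at most two preliminary rounds. Whenever a generation contains an unevaluated offspring, we spend one extra round on it. The simulation is therefore always exact.

It suffices to show that a block needs extra rounds with probability at most $1/D$. The expected total is then at most $3\lceil T/D\rceil$.

**Case 1: $L/N\ge\log L$ or $L\ge h^{3/2}$.** Evaluate the first $\lambda'$ points of the pool of Lemma 3. While the block is regular, $\delta\le\lambda^{-3}$. The block reads more than $\lambda'$ points with probability at most $D\lambda M/\lambda'\le D\lambda'^{-1/4}$. By Lemma 2, extra rounds are needed with probability $O(D\eta)\le1/D$.

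**Case 2: $L/N<\log L$ and $L<h^{3/2}$.** Evaluate the same pool and run $D$ generations from it, assigning fitness $0$ to unevaluated offspring. This run is the forecast.

Next, create one fresh pool for each of the $D$ sampling laws of the forecast. In the second round, evaluate the first $\lfloor\lambda'/D\rfloor$ points of each. The true run starts from the same state as the forecast, and draws its generation $t$ from pool $t$.

Put $d_0=\exp(-L^{2/3}/20)$, which is at least $\eta$. In both runs, the offspring are independent Gaussians given the past. By Lemmas 1–3 and Markov's inequality, the following hold except with probability $O(D\eta+De^{-L^{3/4}}/d_0)$:

- the initial state and all samples are regular, and all samples satisfy (11);
- no pool is read beyond its evaluated part;
- each forecast generation has at most $d_0\lambda$ misses.

The assumption that $\alpha=0$ or $L\ge(\log N)^2$ gives $\Gamma\le e^{\sqrt L}$. Also $2^D\le L^{1/20}$. Apply Lemma 4 successively with $d_{t+1}=\Gamma\sqrt{d_t}$. At each generation $t\le D$, the two runs satisfy
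$$\Delta\le d_t\le\Gamma^2d_0^{\,2^{-t}}\le\exp\bigl(2\sqrt L-L^{3/5}/20\bigr)\le1/L.$$
While $\Delta\le1/L$, (9) shows that a true offspring misses its pool with probability at most $\lambda^{-3}$. The total failure probability is at most $1/D$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

Condition on $u_1,\dots,u_t$, and fix a point $x$ and a level $j>t$. Suppose $j$ is valid somewhere within distance $1$ of $x$. Then $y_j\ne0$ and
$$|y_j|\ge a\,\|(y_i)_{i>j+2}\|,\qquad a=\frac{R}{4h\sqrt N}.$$
The vector $(y_i)_{i>t}$ is zero or has a uniform direction, and at least $N/4$ indices exceed $j+2$. Represent this direction by a standard Gaussian vector $(Z_i)$. The probability of the event is at most
$$2\,\mathbb E\exp\Bigl(-\frac{a^2}2\sum_{i>j+2}Z_i^2\Bigr)\le2(1+a^2)^{-N/8}\le2e^{-3L}.\tag{13}$$
The last step uses $a^2\ge(24L/N)e^{24L/N}\ge e^{24L/N}-1$.

Let $f^{[t]}$ be defined like $f$, but allowing only levels up to $t$. It depends only on $u_1,\dots,u_{t+2}$, because $\sum_{i>j+2}y_i^2=\|x\|^2-\sum_{i\le j+2}y_i^2$.

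Fix the seed, and answer round $i$ using $f^{[2i-2]}$. The queries of round $i$ then depend only on $u_1,\dots,u_{2i-2}$. By (13), except with probability $kN\lambda'e^{-3L}\le0.1$, no query of any round $i\le k$ lies within distance $1$ of a point where a level above $2i-2$ is valid.

On this event, $f=f^{[2i-2]}$ near every query of round $i$. The run thus coincides with the run on $f$, derivatives included. All its values are at least $-2k+3/2$. ∎

### C.2 Proof of Proposition 2

Equations (1)–(6) commute with rotations, so we may take $y_j=x_j$. We first run the ES on $f_0$, for at most $T_0=Nh^2$ generations.

Write $\tilde O(X)$ for a quantity of size at most $(Nh)^KX$, and put $\varepsilon=\sqrt\eta$. We have $R\le(Nh)^{K_1}\lambda^{12/K_0}$. Hence any fixed power of $NhR$ is at most $\lambda^{1/100}$ once $K_0$ is large enough.

Under the current sampling law $P$, let $s_j$ be the standard deviation of $x_j$, and put $\xi_j=x_j/s_j$. Then $\xi\sim\mathcal N(o,I+E)$, where $E$ has zero diagonal. The *front* $F$ is the largest $j$ for which $s_j$ has reached $10R$ so far, or $0$ if there is none.

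We prove the following by induction, until $F=2k$.

- **(I1)** All $|o_i|$ and $|E_{ij}|$ are at most $\varepsilon$.
- **(I2)** Each $s_j$ is at least half of each of its earlier values, and $s_j\le2$ for $j\ge F+3$.
- **(I3)** $s_{F+2}\le\sqrt R$.

They hold initially. Assume they have held up to the current generation. Conditions on $x_F$ are omitted when $F=0$.

**Step 1: selection involves at most three coordinates.** Call the generation *open* if $s_{F+1}\ge R/h$. Define $g(x)$ by the first applicable line:
$$g(x)=\begin{cases}-(F+1)-\frac12\min(1,|x_{F+2}|/R)&\text{if open and }|x_{F+1}|\ge R,\\[2pt]-F-\frac12\min(1,|x_{F+1}|/R)&\text{if }|x_F|\ge R,\\[2pt]1&\text{otherwise.}\end{cases}$$
The *active* coordinates are $F$, $F+1$ and, in open generations only, $F+2$.

By (I2), $s_F\ge5R$, so $P(|x_F|<R)\le0.16$. Except with probability $2\eta$, the following hold:

- **(a)** every offspring has $\max_j|\xi_j|\le h/2$;
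- **(b)** more than half of the offspring have $|x_F|\ge R$;
- **(c)** (11) holds for $g$ and $\varphi=(\xi,\xi\xi^\top)$.

We assume these events in every generation. They fail with total probability at most $2\eta T_0\le0.01$.

By (a), (I2) and (I3), no offspring has a valid level above $F+1$. Level $F+1$ can occur only in an open generation. The second condition in (7) holds at levels $F$ and $F+1$.

Thus $f_0=g$ on offspring covered by the first two lines. All other offspring rank after these under both functions, and have zero weight by (b). We may therefore compute the update using $g$.

**Step 2: weighted moments.** Let $W=W_P$ be the weight function of $g$. It depends only on the active coordinates, and is a nondecreasing function of each $|\xi_j|$. Let $\mathbb E_0$ denote expectation for a standard Gaussian $\xi$.

The density of $\mathcal N(o,I+E)$ relative to the standard Gaussian is
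$$1+\sum_io_i\xi_i+\sum_{i<j}E_{ij}\xi_i\xi_j+\mathrm{rem},\qquad(\mathbb E_0\,\mathrm{rem}^2)^{1/2}=\tilde O(\varepsilon^2).$$
This is Taylor's formula along $\mathcal N(to,I+tE)$, $0\le t\le1$. Indeed, the second derivative of the density ratio is at most $\tilde O(\varepsilon^2)(1+\|\xi\|)^4e^{O(N\varepsilon)(1+\|\xi\|^2)}$, and $N^2\varepsilon$ is small.

Since $W$ is even in each coordinate, $\mathbb E_0W=1+\tilde O(\eta)$ and $\mathbb E_0W^2\le\kappa+1$. Put
$$\bar W=W/\mathbb E_0W,\qquad v_i=\mathbb E_0[\bar W\xi_i^2],\qquad v_{ij}=\mathbb E_0[\bar W\xi_i^2\xi_j^2].$$
Let $[\,\cdot\,]_w$ denote the weighted average over the offspring. Evenness and (c) give, for $i\ne j$,
$$[\xi_i]_w=v_io_i+\tilde O(\eta),\qquad[\xi_i^2]_w=v_i+\tilde O(\eta),\qquad[\xi_i\xi_j]_w=v_{ij}E_{ij}+\tilde O(\eta).\tag{14}$$
Cauchy–Schwarz gives $v_i,v_{ij}\le K$, and monotonicity in $|\xi_i|$ gives $v_i\ge1$. Moreover $v_i=1$ if $i$ is inactive, and $v_{ij}=1$ if both indices are inactive.

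**Step 3: the update.** By (14), $[\xi-o]_w=\tilde O(\varepsilon)$. Since $I+E$ is close to $I$, also $\|b\|=\tilde O(\varepsilon)$. The same holds in all earlier generations. By (4), every ratio of step-sizes so far is therefore $1+\tilde O(\varepsilon)$.

Unrolling (5) gives
$$\sigma_nq_{n+1}=\gamma\sum_{t\le n}(1-c_c)^{n-t}\frac{\sigma_n}{\sigma_t}(m_{t+1}-m_t).$$
By (I2), its $i$th coordinate is $\tilde O(\varepsilon)s_i$.

In the coordinates $\xi$, the matrix $\sigma_n^2C_{n+1}$ is thus $(1-c_\mu)(I+E)+c_\mu[\xi\xi^\top]_w+\tilde O(\eta)$. Consequently the next state satisfies
$$s_i'^2=s_i^2\bigl(1+c_\mu(v_i-1)\bigr)\bigl(1+\tilde O(\varepsilon)\bigr),\tag{15}$$
$$|o_i'|\le v_i|o_i|+\tilde O(\eta),\qquad|E_{ij}'|\le\max(1,v_{ij})|E_{ij}|+\tilde O(\eta).\tag{16}$$

**Step 4: coordinate $F+1$ expands.** Suppose $|\xi_{F+1}|\le1/10$ at $x$. Since $s_{F+1}<10R$, we have $|x_{F+1}|<R$. Every point $x'$ with $|x'_F|\ge R$ and $|\xi'_{F+1}|>1/10$ then has $g(x')<g(x)$. Such points have probability at least $1-0.16-0.08>1/2$, so $W(x)=0$.

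The function $\psi(t)=\mathbb E_0[\bar W\mid|\xi_{F+1}|=t]$ is therefore nondecreasing, has mean $1$, and vanishes on $[0,1/10]$. Let $t,t'$ be independent absolute values of standard Gaussians. Then
$$v_{F+1}-1=\tfrac12\mathbb E\bigl[(\psi(t)-\psi(t'))(t^2-t'^2)\bigr]\ge\Pr\bigl(t'\le\tfrac1{20}\bigr)\Bigl(\tfrac1{100}-\tfrac1{400}\Bigr).$$
By (15), each generation multiplies $s_{F+1}$ by at least $1+1/K$.

**Step 5: closing the induction.** By (15), each $s_j$ is multiplied by a factor between $1-\tilde O(\varepsilon)$ and $K$. For an inactive coordinate, the factor is $1+\tilde O(\varepsilon)$. Coordinates $j\ge F+3$ have never been active, and $T_0\tilde O(\varepsilon)$ is small. This proves (I2).

By (I2) and (I3), the front advances by at most one in a generation. By Step 4, it keeps each value for $O(\log R)$ generations. Only $O(\log h)$ of these are open, since during them $s_{F+1}$ grows geometrically within $[R/h,10R)$.

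Coordinate $F+2$ has been active only in those open generations. Hence
$$s_{F+2}\le2K^{O(\log h)}=h^{O(1)}.$$
The exponent does not depend on $K_1$. We choose $K_1$ so that this bound is at most $\sqrt R$, which proves (I3).

Coordinate $j$ is active only while $F\in\{j-2,j-1,j\}$, hence for $O(\log R)$ generations in the whole run. For a given entry in (16), the multiplier is at most $K$ when one of its indices is active, and exactly $1$ otherwise. All entries start at zero, so
$$|o_i|,\ |E_{ij}|\le K^{O(\log R)}\,T_0\,\tilde O(\eta)=R^{O(1)}\tilde O(\eta)\le\varepsilon.$$
This proves (I1).

The front thus reaches $2k$ after $O(k\log R)$ generations, which is fewer than $T_0-1$. In the next generation, (a) and (b) provide an offspring at which level $2k$ is valid. This offspring has $f_0\le-2k$.

**Step 6: smoothing.** The function $f_0$ is locally affine outside a finite union of hyperplanes and cylinders. Radial convolution preserves affine functions, so $f=f_0$ at distance greater than $\varrho$ from this closed null set.

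For $\varrho$ small enough, all offspring of the first $T_0$ generations are that far from it, with probability at least $0.99$. The runs on $f$ and $f_0$ then coincide. By rotation invariance, the same $\varrho$ works for every basis. ∎
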